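\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\umax}{u_{\max}}

\title{Self-Enforcing Marital Strategies: A Sharp Altruism Threshold for the Volatile Style}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottman observed three interaction styles in lasting marriages. Henson, Kot, and Tung derived two of them from a goal shared by both spouses and found that the third, the volatile style, is not optimal. We determine how far this exclusion extends. We keep their dynamics and costs, in the regime where moods stay bounded, but give each spouse a separate lifetime goal with weight $\alpha_i>0$ on his or her own welfare. A style is a smooth response to the partner's mood. We call it volatile if responsiveness is nonincreasing in that mood and crosses its effortless level at neutrality. We prove that a pair of volatile styles is a stable Nash equilibrium in which both spouses end up happy, for some couple and some nonzero initial state, if and only if $\alpha_1+\alpha_2<1$. Shared goals lie exactly on the boundary $\alpha_1+\alpha_2=1$. Such equilibria also require sufficiently positive natural dispositions. Our examples have a high emotional cost and, unless the spouses are identical, weak interaction. In a limit of strong altruism and weak interaction, they reproduce the broken-stick influence function of a volatile couple. We do not claim that these equilibria are subgame perfect.
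\end{abstract}

\section{Introduction}

Differential equations have been used to describe couples since the work of Strogatz \cite{strogatz} and Rinaldi \cite{rinaldi}. Later authors let the partners choose their effort, using optimal control \cite{rey} or mean-field games \cite{bauso}.

A separate line of research starts from recorded conversations. Gottman \cite{gottman} sorted stable couples into conflict-avoiding, validating, and volatile types. Cook et al.\ \cite{cook} and Tung \cite{tung} represented each type by an influence function, which gives the effect of one spouse's mood on the other. The function is linear for validators. For avoiders it is a convex broken stick, nearly flat at negative moods. For volatile couples it is a concave broken stick, nearly flat at positive moods.

Henson, Kot, and Tung \cite{hkt} asked why these shapes arise. When both spouses maximize one objective, they obtained the avoiding style if responding is free and the validating style if unnatural responses are expensive. They did not obtain the volatile style, and they suggested that volatile marriages survive because of the spouses' cheerful dispositions. Henson's dissertation \cite{henson} also studies a differential game in which the goals differ. Its abstract, which is the only part that we have consulted, reports derivations of the same two styles.

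Economists have long known that mutual altruism can have perverse effects. Bernheim and Stark \cite{bernheim} and Bergstrom \cite{bergstrom} discuss partners who disagree because each wants the other to have more. It is also well known that strategies that react to the state can support many equilibria that open-loop strategies cannot \cite{tsutsui}. We use both ideas.

In this paper, each spouse maximizes the payoff of \cite{hkt} over a lifetime, with a personal weight $\alpha_i$ on his or her own welfare. We ask when a volatile influence function is a best reply to the partner's volatile influence function. Within the class of smooth styles defined below, we show that a successful marriage of this kind requires $\alpha_1+\alpha_2<1$. We then construct one for every pair of positive weights that satisfies this inequality. Thus the exclusion in \cite{hkt} holds for all goals on the selfish side of a shared goal and for none on the altruistic side.

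To our knowledge, this is the first derivation of the volatile style from optimizing behavior in this model. It also ties the style to temperament. For identical spouses who use the same style, a stable volatile equilibrium from the initial condition used in \cite{hkt} can exist only if their natural disposition is positive.

Section \ref{model} sets out the game, and section \ref{method} gives our definitions and a sufficient condition for equilibrium. Section \ref{analysis} proves the necessary conditions. Section \ref{results} contains three examples, the last of which is proved in Appendix \ref{app}. Section \ref{discussion} interprets the results and lists their limitations.

\section{Model}\label{model}

Throughout, $\{i,j\}=\{1,2\}$. As in \cite{hkt}, the positivity, or mood, $x_i$ of spouse $i$ satisfies
\begin{equation}\label{state}
\dot x_i=f_i:=r_i(\bar x_i-x_i)+u_ix_j,\qquad 0\le u_i\le\umax .
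\end{equation}
Here $\bar x_i$ is the natural disposition, $r_i>0$ is the return rate, and the control $u_i$ is the responsiveness to the partner. The welfare of spouse $i$ is
\[
S_i=x_i-\frac{1}{2\epsilon}(u_i-u_0)^2,
\]
where $u_0$ is the effortless response and a small $\epsilon>0$ means a high emotional cost. We assume
\begin{equation}\label{standing}
0<u_0<\umax<\sqrt{r_1r_2}.
\end{equation}
The last inequality makes $x_1^2+x_2^2$ decrease whenever it is large, so all trajectories are bounded.

Spouse $i$ has the objective
\[
J_i(T)=\int_0^T\bigl[\alpha_iS_i+(1-\alpha_i)S_j\bigr]\,dt,\qquad 0<\alpha_i\le1 .
\]
The objectives coincide when $\alpha_1+\alpha_2=1$, and they then equal the objective of \cite{hkt}. When $\alpha_1+\alpha_2<1$, each spouse counts for more in the partner's goal than in his or her own.

It is convenient to set
\[
v_i=u_0-u_i,\qquad w_i=\frac{1-\alpha_i}{\alpha_i}.
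\]
Note that $w_1w_2-1$ has the sign of $1-\alpha_1-\alpha_2$. Multiplying the integrand of $J_i$ by $-\epsilon/\alpha_i$, we see that spouse $i$ minimizes the integral of the loss
\[
L_i=\tfrac12v_i^2+\tfrac12w_iv_j^2-\epsilon(x_i+w_ix_j).
\]

\section{Method: Equilibria in Interaction Styles}\label{method}

\begin{definition}
A \textit{style} for spouse $i$ is a $C^1$ function $U_i:\mathbb R\to[0,\umax]$, used as the rule $u_i=U_i(x_j)$. Its \textit{influence function} is $I_i(y)=yU_i(y)$. The style is \textit{volatile} if $U_i$ is nonincreasing, $U_i(y)>u_0$ for $y<0$, and $U_i(y)<u_0$ for $y>0$.
\end{definition}

Every concave influence function through the origin has a nonincreasing $U_i$. The crossing level $u_0$ is dictated by the model: the proof of Theorem \ref{necessary} shows that $U_i(0)=u_0$ in any stable equilibrium in which $x_j$ passes through zero.

We compare lifetime payoffs by the overtaking criterion \cite{carlson}.

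\begin{definition}
Fix two styles and an initial state $x^0$. In a \textit{deviation}, spouse $i$ uses any measurable control $u_i(t)\in[0,\umax]$, while spouse $j$ keeps the style $U_j$. Let $\Delta_i(T)$ be the resulting change in $J_i(T)$. The styles form an \textit{equilibrium from $x^0$} if $\liminf_{T\to\infty}\Delta_i(T)\le0$ for every deviation of either spouse. The equilibrium is
\begin{enumerate}
\item \textit{strict} if every deviation that changes the control on a set of positive measure has $\Delta_i(T)<0$ for all large $T$;
\item \textit{stable} if its trajectory tends to a steady state $x^*$ at which both eigenvalues of the system $\dot x_i=r_i(\bar x_i-x_i)+I_i(x_j)$ have negative real part;
\item \textit{successful} if it is stable and $x_1^*,x_2^*>0$;
\item \textit{volatile} if both styles are volatile.
\end{enumerate}
\end{definition}

The Jacobian has trace $-r_1-r_2$, so the eigenvalue condition is
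\begin{equation}\label{stab}
I_1'(x_2^*)\,I_2'(x_1^*)<r_1r_2 .
\end{equation}

Our examples are built from curves on which each spouse's Hamiltonian is constant. The adjoint variables $P_i$ and $Q_i$ are the marginal losses to spouse $i$ from an increase in $x_i$ and in $x_j$.

\begin{definition}
An \textit{extremal arc} is the graph $x_2=X(x_1)$ of a $C^1$ function on a compact interval, with $X'>0$, together with $C^1$ functions $P_i,Q_i$ on the graph and constants $G_i$. We require the following for the controls $v_i=P_ix_j$. First, $0<u_i<\umax$. Second, $f=(f_1,f_2)$ is tangent to the arc and has a single zero $x^*$ there, which is interior, simple, and attracting along the arc. Third,
\begin{align}
L_i+P_if_i+Q_if_j&=G_i,\label{energy}\\
\dot Q_i&=r_jQ_i-u_iP_i+\epsilon w_i.\label{adjoint}
\end{align}
\end{definition}

Either coordinate parametrizes the arc, so it defines styles $U_i(x_j)=u_0-P_ix_j$ on intervals. If $P_i>0$, $U_i'<0$, and both intervals contain $0$ in their interiors, these extend to volatile styles on $\mathbb R$.

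The best-reply problem need not be concave, so we prove optimality with a verification function, in the manner of Krotov \cite{krotov}. We treat spouse 1; spouse 2 is symmetric. Evaluate $P_i$, $Q_i$, and all hatted quantities at the point $(x_1,X(x_1))$ of the arc, and let primes denote $d/dx_1$. For a constant $K>0$, put
\[
\eta=x_2-X(x_1),\qquad d=v_1-\hat v_1,\qquad h=v_2-\hat v_2,\qquad R=Q_1'+KX',
\]
\[
W=\int_{x_1^*}^{x_1}(P_1+Q_1X')\,dx_1+Q_1\eta-\tfrac12K\eta^2,
\qquad \mathcal E=L_1+\dot W-G_1 .
\]
We have $\nabla W=(P_1+R\eta,\;Q_1-K\eta)$ and, for arbitrary controls,
\[
f_1=\hat f_1+\hat u_1\eta-x_2d,\qquad f_2=\hat f_2-r_2\eta-x_1h .
\]
Expand $\mathcal E$. The constant term vanishes by (\ref{energy}). The term linear in $\eta$ vanishes by (\ref{adjoint}) and $\hat f_2=X'\hat f_1$. The term linear in $d$ vanishes because $\hat v_1=P_1X$. What remains is
\begin{equation}\label{excess}
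\begin{split}
\mathcal E={}&\tfrac12d^2-(P_1+Rx_2)\,\eta d+(Kr_2+R\hat u_1)\eta^2\\
&+(w_1P_2-Q_1)x_1h+\tfrac12w_1h^2+Kx_1h\eta .
\end{split}
\end{equation}

\begin{lemma}\label{verify}
Let two styles agree with those of an extremal arc on a subarc containing $x^0$ and $x^*$. Suppose that $W$ has a locally Lipschitz extension and that there is $c>0$ with the following property. Along every deviation of spouse 1, at almost every time, $\mathcal E\ge c(d^2+\eta^2)$ if $x_1$ is in the domain of $X$, and $\mathcal E\ge c$ otherwise. Then the condition for a strict equilibrium from $x^0$ holds for spouse 1.
\end{lemma}

\begin{proof}
Along any deviation,
\[
\int_0^T(L_1-G_1)\,dt=W(x^0)-W(x(T))+\int_0^T\mathcal E\,dt .
\]
Without deviation, $\mathcal E=0$ and $x(T)\to x^*$. If $\int_0^\infty\mathcal E\,dt=\infty$, the claim follows because trajectories are bounded.

Otherwise, extend $\hat f_1$ by its endpoint values. Then $\dot x_1=\hat f_1(x_1)+g(t)$ with $g\in L^2(0,\infty)$. On bounded sets, $(x_1-x_1^*)\hat f_1\le-c'(x_1-x_1^*)^2$ for some $c'>0$. Hence $x_1\to x_1^*$, and then $x_2\to x_2^*$ by (\ref{state}). The extra loss therefore tends to $\int_0^\infty\mathcal E\,dt$. This is positive unless $x_1$ stays in the domain of $X$ and $d=\eta=0$ almost everywhere. In that case $\dot x_1=\hat f_1(x_1)$, and the control is unchanged.
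\end{proof}

\begin{lemma}\label{weak}
Consider extremal arcs for a family of games with $r_1=r_2=1$ and $u_0=\delta\to0$. Suppose that each arc joins opposite corners of a rectangle that is forward invariant under all controls. Suppose also that the rectangles, $X'$, and $1/X'$ are uniformly bounded, and that $P_i$ and $dQ_i/dx_i$ are $O(\delta)$. Then, for small $\delta$, the styles of the arc form a strict equilibrium from each of its points.
\end{lemma}

\begin{proof}
During a deviation, $x_1$ stays in the domain of $X$ and $h=0$. By (\ref{excess}),
\[
\mathcal E=\tfrac12d^2+O(K+\delta)\,\eta d+(K+O(\delta))\eta^2 .
\]
This form is uniformly positive definite if we first fix a small $K$ and then take $\delta$ small. Apply Lemma \ref{verify} to each spouse.
\end{proof}

\section{Analysis}\label{analysis}

\subsection{Case: a partner who does not react}\label{open}

Suppose first that spouse $j$ uses a fixed control $u_j(t)$ and that spouse $i$ is volatile, so that $v_ix_j\ge0$. If spouse $i$ switches to $u_i\equiv u_0$, the change $\zeta$ in the state satisfies
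\[
\dot\zeta_i=-r_i\zeta_i+u_0\zeta_j+v_ix_j,\qquad
\dot\zeta_j=-r_j\zeta_j+u_j\zeta_i,\qquad \zeta(0)=0 .
\]
The couplings and the forcing are nonnegative, so $\zeta\ge0$. The switch lowers neither mood, removes the cost of spouse $i$, and leaves the cost of spouse $j$ unchanged. Unless $x_j\equiv0$, it is a strict improvement for any weights. Volatility can thus be rational only if the partner's responsiveness reacts to one's mood.

\subsection{Case: a partner with a style}

\begin{theorem}\label{necessary}
Assume (\ref{standing}) and $0<\alpha_i\le1$. Suppose that a stable volatile equilibrium from $x^0\ne(0,0)$ has limit $x^*$. Then one of the following holds.
\begin{enumerate}
\item[(a)] $\alpha_1+\alpha_2<1$, the equilibrium is successful, and $r_i\bar x_i+u_0\bar x_j>0$ for $i=1,2$.
\item[(b)] $\alpha_1+\alpha_2>1$ and $x_1^*x_2^*<0$.
\end{enumerate}
In particular, a shared goal admits no such equilibrium.
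\end{theorem}

\begin{proof}
Let $G_i$ be the value of $L_i$ at $x^*$. On the basin of attraction of $x^*$, define $V_i(x)=\int_0^\infty(L_i-G_i)\,dt$, where both spouses follow their styles from $x$. The distance to $x^*$ and the derivative of the flow both decay exponentially, locally uniformly in $x$. So $V_i$ is $C^1$, and (\ref{energy}) holds on the basin with
\[
P_i=\partial V_i/\partial x_i,\qquad Q_i=\partial V_i/\partial x_j .
\]

Let spouse $i$ use the constant control $u_0-v$ on $[t,t+\tau]$ and then resume the style. As $T\to\infty$, the change in total loss converges to
\[
\tau\bigl[\tfrac12v^2-\tfrac12v_i^2-P_ix_j(v-v_i)\bigr]+o(\tau).
\]
This cannot be negative. Therefore
\begin{equation}\label{proj}
v_i\text{ is the point of }[u_0-\umax,\,u_0]\text{ nearest to }P_ix_j .
\end{equation}
This holds along the trajectory and, by continuity, at $x^*$. For a volatile style, $v_i$ has the sign of $x_j$. Thus $P_i>0$ at each of these points where $x_j\neq0$.

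It follows that $P_i(x^*)\ge0$ for at least one $i$. This is immediate if $x^*\ne0$. If $x^*=0$, the trajectory never reaches $0$, so $\max(P_1,P_2)>0$ along it, and we pass to the limit.

From now on, evaluate everything at $x^*$, and let $m_j=-U_j'(x_i^*)\ge0$. Since $f(x^*)=0$ and $\nabla V_i$ is continuous, we may differentiate (\ref{energy}) at $x^*$ while holding $P_i$ and $Q_i$ fixed. The term $(v_i-P_ix_j)m_i$ vanishes by (\ref{proj}), because $m_i=0$ if $u_i$ equals $0$ or $\umax$. We obtain
\begin{align}
r_jQ_i&=u_iP_i-\epsilon w_i,\label{ss1}\\
r_iP_i-u_jQ_i+\epsilon&=(w_iv_j-Q_ix_i)\,m_j.\label{ss2}
\end{align}
By (\ref{ss1}), the left side of (\ref{ss2}) equals
\[
\Bigl(r_i-\frac{u_1u_2}{r_j}\Bigr)P_i+\epsilon\Bigl(1+\frac{w_iu_j}{r_j}\Bigr),
\]
which is positive if $P_i\ge0$. In that case $m_j>0$, so $0<u_j<\umax$ and $v_j=P_jx_i$. Then (\ref{ss2}) gives
\begin{equation}\label{sign}
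E_ix_i>0,\qquad\text{where }E_i:=w_iP_j-Q_i .
\end{equation}
In particular $x_i\neq0$, so $P_j>0$. Repeating the argument with the indices exchanged, we find that $P_1,P_2>0$ and that (\ref{sign}) holds for both spouses.

Put $a_i=r_iP_i+\epsilon$ and $c_i=u_iP_i$. By (\ref{standing}), $a_1a_2>c_1c_2$. Since $I_j'=u_j-x_im_j$, equations (\ref{ss1}) and (\ref{ss2}) become
\[
r_jE_i=w_ia_j-c_i,\qquad E_iI_j'=w_ic_j-a_i .
\]
Multiplying out gives the identity
\begin{equation}\label{key}
E_1E_2\,(r_1r_2-I_1'I_2')=(w_1w_2-1)(a_1a_2-c_1c_2).
\end{equation}
By (\ref{stab}) and (\ref{sign}), the nonzero number $x_1^*x_2^*$ has the sign of $w_1w_2-1$, which is the sign of $1-\alpha_1-\alpha_2$.

If both moods were negative, (\ref{sign}) would give $0\le w_ia_j<c_i$ for both $i$. Then $w_1w_2<1$, contradicting $x_1^*x_2^*>0$.

Finally, volatility gives $r_ix_i^*-u_0x_j^*\le r_i\bar x_i$. The matrix on the left has a positive inverse, so
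\[
x_i^*\le\frac{r_j(r_i\bar x_i+u_0\bar x_j)}{r_1r_2-u_0^2}.
\]
This proves the remaining assertion in (a).
\end{proof}

\section{Results}\label{results}

We now show that case (a) occurs. The first two examples have \textit{identical spouses}: $r_i=r$, $\bar x_i=\bar x$, and $\alpha_i=\alpha$. We look for an extremal arc on the diagonal $x_1=x_2=x$ and drop the subscripts. Rescaling time so that $r=1$, we must solve
\begin{equation}\label{sym}
(1+w)\bigl(\tfrac12v^2-\epsilon x\bigr)+(P+Q)f=G,\qquad
\dot x=f,\qquad \dot Q=Q-uP+\epsilon w,
\end{equation}
where $v=Px$, $u=u_0-v$, and $f=\bar x-x+ux$.

\subsection{Example 1: Identical spouses}

We use the initial condition $x_i^0=-\bar x_i$ of the examples in \cite{hkt}. The interaction may have any strength allowed by (\ref{standing}).

\begin{theorem}\label{identical}
Let the spouses be identical, with $\bar x\ne0$ and $0<u_0<\umax<r$. A stable volatile equilibrium from $(-\bar x,-\bar x)$ with $U_1=U_2$ exists for some $\epsilon>0$ if and only if
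\[
\alpha<\tfrac12\quad\text{and}\quad\bar x>0 .
\]
In that case, a strict and successful one exists for every sufficiently small $\epsilon$.
\end{theorem}

\begin{proof}
Such an equilibrium has $x_1^*=x_2^*$, so case (a) of Theorem \ref{necessary} applies. This proves necessity.

Conversely, let $w>1$ and $\bar x>0$. Rescaling $x$ changes $\epsilon$ only by a constant factor, so we may take $\bar x=1-u_0$. Then $f=\bar x(1-x)-Px^2$. We first solve (\ref{sym}) with $\epsilon=0$.

\medskip\noindent\textit{Step 1: the steady state.}
For a small $\delta>0$, take $G=\frac12(1+w)\delta^2$. There is a steady state with
\[
v=\delta,\qquad x^*=\bar x/(\bar x+\delta),\qquad Q=uP .
\]
The derivative of the first equation of (\ref{sym}) with respect to $P$ is
\[
D=f+(wP-Q)x^2,
\]
which is positive at the steady state. Wherever $D>0$, we can eliminate $P$ and obtain a smooth planar system in $(x,Q)$. Differentiating the first equation along solutions gives
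\begin{equation}\label{slopes}
\begin{gathered}
\dot P=P-uQ-(wP-Q)xv',\qquad Dv'=\bar xP+ux(P-Q),\\
f'=-(1-u)-xv'.
\end{gathered}
\end{equation}
At the steady state, $\partial P/\partial Q=-f/D=0$ and $xv'=(1-u^2)/(w-u)>0$. The planar Jacobian is therefore triangular, with eigenvalues $f'<0$ and $1$. The stable manifold is locally a graph over $x$, and it will be our arc. Also
\begin{equation}\label{Iprime}
I'(x^*)=u-xv'=\frac{uw-1}{w-u}\in(-1,1),
\end{equation}
because $0<u<1<w$.

\medskip\noindent\textit{Step 2: the interval $0.9\le x\le x^*$.}
Follow the left branch backward in time. As long as $0<Q<P$ and $f\ge0$, (\ref{slopes}) gives $v'>0$ and $f'<0$. Hence $0<v<\delta$, and $f$ grows as $x$ decreases.

The inequalities $0<Q<P$ persist backward in time. Indeed, $\dot Q<0$ where $Q=0<P$, and $\dot P-\dot Q=-(w-1)Pxv'<0$ where $Q=P>0$, while $P=Q=0$ contradicts $G>0$. So the branch reaches $x=0.9$ with $D>0$ and $P,Q=O(\delta)$.

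We also need a bound on $Y=Q'$. Differentiating $fQ'=Q-uP$ gives
\[
\dot Y=(1-f')(Y-\rho),\qquad
\rho=\frac{(u/x-P)v'-uP/x}{2-u+xv'} .
\]
Since $1-f'>1$ and $Y$ is bounded as $t\to\infty$, the value $Y(t)$ is a weighted average of later values of $\rho$. Now $-O(\delta)\le\rho\le u/x^2\le u_0/0.81$. Hence
\begin{equation}\label{Qbound}
-O(\delta)\le Q'<\tfrac54u_0 .
\end{equation}

\medskip\noindent\textit{Step 3: the interval $-\bar x\le x\le0.9$.}
At $x=0.9$ we have $f=\bar x/10-O(\delta)$. The first equation of (\ref{sym}) then gives $P+Q=O(\delta^2)$, and hence $P+Q=(1+o(1))\,10G/\bar x$.

While $P,Q=O(\delta^2)$ on this interval, $f$ and $D$ exceed $\bar x/20$, and
\[
\dot P=P-u_0Q+O(\delta^4),\qquad \dot Q=Q-u_0P+O(\delta^4).
\]
The branch therefore reaches $x=-\bar x$ in a bounded backward time. Without the error terms, $P\pm Q$ is multiplied by $e^{(1\mp u_0)t}$, which preserves $0\le Q\le P$ for $t\le0$. Thus $P$ is positive and of exact order $\delta^2$, both $Q$ and $Q'$ are $O(\delta^2)$, and
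\[
Dv'\ge\bar x(1-u_0)P-O(\delta^4)>0 .
\]

\medskip\noindent\textit{Step 4: the style.}
Continue the arc slightly to the right, to a point $x^\sharp\in(x^*,1)$, and choose $x^\flat\in(x^*,x^\sharp)$. A compact piece of the stable manifold depends smoothly on $\epsilon$. So, for fixed $\delta$ and all small $\epsilon>0$, we have an extremal arc over $[-\bar x,x^\sharp]$. On it, $P>0$, $v'>0$, $P,Q=O(\delta)$, and (\ref{Qbound}) holds. Moreover, $Q<P$ on $[x^\flat,x^\sharp]$, and the steady state lies in $(0,x^\flat)$ and has $|I'|<1$ by (\ref{Iprime}).

Choose a volatile style $U$ with
\[
U=u_0-v\ \text{ on }[-\bar x,x^\flat],\qquad
U\le u_0-v\ \text{ on }[x^\flat,x^\sharp],\qquad
U=0\ \text{ on }[x^\sharp,\infty).
\]

\medskip\noindent\textit{Step 5: optimality.}
Let spouse 1 deviate. Both moods stay at least $-\bar x$, and $x_1\le\bar x/(1-\umax)$. Since $I(y)\le u_0$ for all $y$, we also have $x_2\le\bar x+u_0=1$. Hence $|x_2|\le1$. Take $0<K\le u_0/2$.

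Suppose that $x_1\le x^\sharp$. Then $h\ge0$, and $h=0$ unless $x_1\in[x^\flat,x^\sharp]$. The second line of (\ref{excess}) is therefore at least $-\frac12K^2\eta^2$. It suffices to have, with a uniform margin,
\[
(P+Rx_2)^2+K^2<2K+2R\hat u .
\]
For small $\delta$, (\ref{Qbound}) gives $0\le R\le\frac74u_0$, so $R^2\le2Ru_0$. The inequality thus holds with margin $K-O(\delta)$.

For $x_1>x^\sharp$, set $W(x_1,x_2)=W(x^\sharp,x_2)$. The kink is harmless, since $\dot x_1=0$ at almost every time at which $x_1=x^\sharp$. In this region $v_2=u_0$ and $\dot W=O(K+\delta)$, so
\[
\mathcal E\ge\tfrac12u_0^2-O(K+\delta+\epsilon).
\]
We choose $K$, then $\delta$, and then $\epsilon$ small, and we apply Lemma \ref{verify} to each spouse.
\end{proof}

\subsection{Example 2: $\alpha\to0$ and the broken stick}

Along its trajectory, the responsiveness in Example 1 stays close to $u_0$. With stronger altruism, we can obtain the full volatile shape.

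\begin{theorem}\label{stick}
Fix $\bar x>0$, $0<\umax<r$, $\ell>0$, and $\tau>0$. There are $\alpha,u_0,\epsilon>0$ for which identical spouses have a common volatile style that is a strict, successful equilibrium from every $(y,y)$ with $|y|\le\ell$, and whose influence function satisfies
\[
\left|\frac{I(y)}{2u_0}-\min(y,0)\right|<\tau\qquad\text{for }|y|\le\ell .
\]
\end{theorem}

\begin{proof}
Rescale so that $r=\bar x=1$. Enlarge $\ell$ so that $\ell>1/(1-\umax)$. The square $[-\ell,\ell]^2$ is then invariant under all controls. For $0<\theta<1$ and $k>0$, set
\[
u_0=\delta,\quad \alpha=\delta/k,\quad \epsilon=\delta^3,\quad
P=\delta p,\quad Q=\delta^2q,\quad G=\tfrac12\delta k\theta^2 .
\]
System (\ref{sym}) becomes
\begin{gather*}
\tfrac12k(p^2x^2-\theta^2)-k\delta x+(p+\delta q)f=0,\\
\dot x=f=1-x+\delta(1-px)x,\qquad \dot q=q-(1-px)p+k-\delta .
\end{gather*}
At $\delta=0$, the first equation has, for every $x$, the simple positive root
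\[
p_k(x)=\frac{k\theta^2}{1-x+\sqrt{(1-x)^2+k^2\theta^2x^2}} .
\]
Let $\nu_k=xp_k$. Implicit differentiation gives $\nu_k'=2p_k^2/[k(\theta^2+\nu_k^2)]>0$. As $k\to\infty$, $\nu_k(x)\to\theta\operatorname{sgn}x$. By monotonicity, $x\nu_k\to\theta|x|$ uniformly on $[-\ell,\ell]$. Fix $\theta$ near $1$, and then $k$ so large that $|\nu_k|<1$ and $\frac12x(1-\nu_k)$ is within $\tau/2$ of $\min(x,0)$ on this interval.

At $\delta=0$, the planar system has a saddle at $x=1$. Its stable manifold is a smooth graph over the whole $x$-axis, since $\dot x=1-x$ and the equation for $q$ is linear. For small $\delta$, the stable manifold is $C^1$-close to this graph over $[-\ell,\ell]$, and $p$ is $C^1$-close to $p_k$.

We obtain an extremal arc whose style $U=\delta(1-px)$ is volatile and has the required shape. Since $I'=O(\delta)$, condition (\ref{stab}) holds. Since $P$ and $Q'$ are $O(\delta)$, Lemma \ref{weak} applies.
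\end{proof}

\subsection{Example 3: Unequal weights}

The last example shows that the bound on the weights in Theorem \ref{necessary}(a) cannot be improved anywhere. It includes couples in which one spouse is almost entirely selfish.

\begin{theorem}\label{unequal}
Let $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$. Let $r_1=r_2=r$ and $\bar x_1,\bar x_2>0$. There is $\sigma>0$ with the following property. If $u_0$ is sufficiently small, $\umax=(1+\sigma)u_0$, and $0<\epsilon\le u_0^3/r$, then some pair of volatile styles is a strict, successful equilibrium from every point of an increasing curve that begins in the quadrant $x_1,x_2<0$.
\end{theorem}

Without symmetry, the equations for the arc have a singularity that the trajectory must cross. We carry out this construction in Appendix \ref{app}.

\section{Discussion}\label{discussion}

Theorems \ref{necessary} and \ref{unequal} identify the goals that can support a successful volatile marriage in this game. They are exactly those with $\alpha_1+\alpha_2<1$. Identity (\ref{key}) explains why the shared goals of \cite{hkt} form the boundary: at a happy steady state, the determinant that decides stability has the sign of $1-\alpha_1-\alpha_2$.

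The style sustains itself as follows. Near the steady state, a rise in my mood makes my volatile partner withdraw further, and that withdrawal is costly to my partner. If I weigh this cost heavily enough, I prefer to hold my own mood down. I do so by absorbing my partner's negativity and discounting my partner's positivity, which is the volatile style. My partner then faces the same incentive. By the comparison argument of section \ref{open}, both spouses would gain if they switched to $u_i\equiv u_0$ together. Because our equilibria are strict, either one would lose by switching alone.

In \cite{hkt}, positive dispositions explain why volatile couples stay together. Here they are also necessary for the style to be rational in a successful marriage. Two spouses who both end up unhappy cannot be in a stable volatile equilibrium from a nonzero initial state, whatever their weights.

\subsection{How much depends on the formulation}

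We use lifetime payoffs because the terminal conditions of a finite-horizon problem force $u_i(T)=u_0$ \cite{hkt}. Our styles are best replies, among all measurable controls, from every point of a curve of initial states. We have not shown that they are best replies off that curve, so we do not claim subgame perfection. We also do not claim uniqueness, and we do not explain how a couple selects an equilibrium.

Theorem \ref{necessary} uses the smoothness and monotonicity of the styles, and we do not know whether its case (b) occurs. Finally, Theorems \ref{stick} and \ref{unequal} require weak interaction. It would be useful to have a criterion like Theorem \ref{identical} for an arbitrary pair of unlike spouses.

\appendix
\section{Proof of Theorem \ref{unequal}}\label{app}

We use the following form of the strong unstable manifold theorem \cite{hps}. Suppose that a smooth family of vector fields has a smooth family of rest points, each with a simple positive eigenvalue that exceeds the real parts of all the others. Then each rest point lies on a unique local invariant curve tangent to the corresponding eigenvector. This curve is smooth and depends smoothly on the parameters. Reversing time gives strong stable curves. We cross the singularity by the change of time used for folded saddles \cite{szmolyan}.

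\subsection{The scaled equations}

Rescale time so that $r=1$. Write $u_0=\delta$ and $\epsilon=\beta\delta^3$, with $0<\beta\le1$. All estimates are uniform in $\beta$. Set
\[
x_i=\bar x_i+\delta\xi_i,\quad P_i=\delta p_i,\quad Q_i=\delta^2q_i,\quad G_i=\delta^2g_i,\quad \nu_i=p_ix_j,
\]
so that $u_i=\delta(1-\nu_i)$. Equations (\ref{state}), (\ref{adjoint}), and (\ref{energy}) become
\begin{gather}
\dot\xi_i=\phi_i:=-\xi_i+(1-\nu_i)x_j,\qquad
\dot q_i=\psi_i:=q_i-(1-\nu_i)p_i+\beta\delta w_i,\label{A1}\\
H_i:=\tfrac12\nu_i^2+\tfrac12w_i\nu_j^2+p_i\phi_i+\delta q_i\phi_j-\beta\delta(x_i+w_ix_j)=g_i.\label{A2}
\end{gather}
Given (\ref{A1}), the condition $\dot H_i=0$ reads
\begin{equation}\label{A3}
\bigl(\dot p_i-p_i+\delta^2[(1-\nu_j)q_i-\beta]\bigr)\phi_i
+(w_i\nu_j-\delta q_ix_i)(x_i\dot p_j+\delta p_j\phi_i)=0 .
\end{equation}

At $\delta=0$, $H$ is affine in $\xi$, with $\partial_\xi H=-\operatorname{diag}(p_1,p_2)$. So, for small $\delta$, (\ref{A2}) determines $\xi$ as a smooth function of $(p,q)$ on any given compact subset of $\{p_1,p_2>0\}$. It then suffices to solve (\ref{A3}) and $\dot q=\psi$. Indeed, these imply $\partial_\xi H\,(\dot\xi-\phi)=0$, and hence $\dot\xi=\phi$.

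Let $w=\sqrt{w_1w_2}>1$. Fix $s_+>(w+1)/(w-1)$. Put $n_i=\theta w_j^{-1/4}$, with $\theta>0$ so small that $n_i\sqrt{s_+}<1$ for both $i$. Note that $w_in_j^2=wn_i^2$. We introduce coordinates $z_i$ and a small parameter $\kappa$ by
\[
p_i\bar x_j=n_i\sqrt{z_i},\qquad
g_1=\tfrac12n_1^2(1+w+\kappa),\qquad g_2=\tfrac12n_2^2(1+w-\kappa).
\]
After multiplication by $4z_i/n_i^2$, equations (\ref{A3}) have the form $M\dot z=N$. The matrix $M$ and the vector $N$ are smooth in $(z,q)$ and the parameters. At $\delta=0$ the equations are
\[
A_i\dot z_i+2wz_i\dot z_j=2z_iA_i,\qquad
A_i:=\frac{2p_i\phi_i}{n_i^2}=1+w\pm\kappa-z_i-wz_j,
\]
with the upper sign for $i=1$. Because $\det M$ changes sign, we study the smooth system
\begin{equation}\label{desing}
\frac{dz}{d\tau}=\operatorname{adj}(M)\,N,\qquad \frac{dq}{d\tau}=(\det M)\,\psi .
\end{equation}

\subsection{Case: $\delta=0$}

The $z$-equations now decouple from $q$:
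\[
\frac{dz_i}{d\tau}=2z_iA_j(A_i-2wz_j).
\]
Writing $z_1=s(1+\omega)$ and $z_2=s(1-\omega)$, we find
\begin{equation}\label{omega}
\frac{d\omega}{d\tau}=4ws(1-\omega^2)\bigl[\kappa+(1+w-2s)\omega\bigr].
\end{equation}

First let $\kappa=0$. The line $\omega=0$ is invariant. On it, with $A=(1+w)(1-s)$,
\[
\frac{ds}{d\tau}=2sA(A-2ws),\qquad \det M=(A-2ws)(A+2ws).
\]
There are two rest points with $s>0$.
\begin{enumerate}
\item At $s=1$ there is a node, with eigenvalues $4w(w+1)$ along the line and $4w(w-1)$ across it. It lifts to a unique rest point of (\ref{desing}), whose other two eigenvalues equal $-4w^2$.
\item At $s_c=(1+w)/(1+3w)$ there is a saddle, which attracts along the line and repels across it. Here $\det M=0$ and $N\ne0$. It lifts to a rest point of (\ref{desing}) for every $q$, and the other two eigenvalues are zero.
\end{enumerate}
The strong unstable curve of the node thus runs into the saddle. Fix a section $s=s_m$, with $s_m$ slightly greater than $s_c$.

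Now let $\kappa\neq0$ be small. Follow the strong unstable curve of the node and the stable curve of the saddle as far as the section. On both pieces, $ds/d\tau<0$ and $1+w-2s>0$. By (\ref{omega}), the quantity $m=\omega+\kappa/(1+w-2s)$ vanishes at both rest points and satisfies
\[
\frac{dm}{d\tau}=\gamma m+\frac{2\kappa}{(1+w-2s)^2}\frac{ds}{d\tau},
\qquad \gamma=4ws(1-\omega^2)(1+w-2s)>0 .
\]
So the derivative of $\mu=m\exp(-\int_0^\tau\gamma)$ has the sign of $-\kappa$.

On the stable curve, $\mu\to0$ as $\tau\to\infty$. On the strong unstable curve, $\mu\to0$ as $\tau\to-\infty$, because $m$ decays at a rate near $4w(w+1)$ or faster, while $\gamma$ tends to a number near $4w(w-1)$. At the section, $m$ therefore has the sign of $\kappa$ on the stable curve and the opposite sign on the unstable curve. The two crossing values of $\omega$ satisfy
\begin{equation}\label{split}
\operatorname{sgn}(\omega_u-\omega_s)=-\operatorname{sgn}\kappa .
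\end{equation}

\subsection{Case: $\delta>0$}

The rest point near $s=1$ is hyperbolic, so it persists. Its strong unstable curve meets the section at a point $(\omega_u,q_u)$ that depends continuously on the parameters.

For each $q$ in a large ball, the implicit function theorem gives a unique zero $z$ of $\operatorname{adj}(M)N$ near the saddle. There $(\det M)N=M\operatorname{adj}(M)N=0$, so $\det M=0$. These points are thus still rest points of (\ref{desing}), and each has a strong stable curve.

At $\delta=0$ the $q$-equation is linear, and $\det M$ decays exponentially along these curves. The map from the value of $q$ at the rest point to its value at the section is then an invertible affine map. For small $\delta$, the strong stable curves therefore meet the section in a graph $\omega=\omega_s(q)$, which is defined near $q_u$ and is continuous in the parameters.

By (\ref{split}) and the intermediate value theorem, we can choose $\kappa$, tending to $0$ with $\delta$, so that $\omega_u=\omega_s(q_u)$. A single smooth invariant curve then passes through both rest points. For any fixed $s_-\in(0,s_c)$, the flow extends it to a graph over $s_-\le s\le s_+$. As $\delta\to0$, this graph converges in $C^2$ to the graph for $\delta=\kappa=0$.

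On the curve, $\det M$ has a single zero, which is simple, and $ds/d\tau$ vanishes at the same point. The quotient $\dot s=(ds/d\tau)/\det M$ is therefore smooth. It converges in $C^1$ to
\begin{equation}\label{sdot}
\dot s=\frac{2(1+w)s(1-s)}{1+w+(w-1)s}.
\end{equation}
With this time parametrization, the curve solves (\ref{A1})--(\ref{A3}), by continuity even where $\det M=0$. It carries a single steady state, which is simple and attracting.

On the limiting curve, $\nu_i=n_i\sqrt s$. Also $\xi_i=(1-\nu_i)\bar x_j-n_i^2A/(2p_i)$, that is,
\begin{equation}\label{xi}
\xi_i=\bar x_j\left[1+n_i\,\frac{(w-1)s-(w+1)}{2\sqrt s}\right].
\end{equation}
Both $\nu_i$ and $\xi_i$ have positive derivatives in $s$. For small $\delta$, we conclude that on this part of the arc
\begin{equation}\label{props}
\begin{gathered}
P_i>0,\qquad U_i'<0,\qquad P_i,\ dQ_i/dx_i=O(\delta),\\
X'>0,\qquad X',\ 1/X'=O(1),
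\end{gathered}
\end{equation}
and $0<u_i<u_0$.

At $s=1$, the limiting curve has $d\nu_j/ds=n_j/2$ and $d\xi_i/ds=\bar x_jn_iw/2$. Hence, at the steady state,
\[
I_j'=u_j-x_i\frac{d\nu_j}{d\xi_i}\longrightarrow-\frac{\bar x_in_j}{w\,\bar x_jn_i},
\qquad I_1'I_2'\longrightarrow\frac1{w_1w_2}<1 .
\]
So (\ref{stab}) holds. Finally, (\ref{xi}) and the choice of $s_+$ let us fix $\sigma\in(0,1)$ such that the limiting curve satisfies
\begin{equation}\label{top}
\xi_i(s_+)>(1+\sigma)\bar x_j,\qquad i=1,2 .
\end{equation}

\subsection{Continuation to negative moods}

So far the arc lies within $O(\delta)$ of $(\bar x_1,\bar x_2)$. We now continue it backward in time.

By (\ref{sdot}), we may choose the origin of time on the limiting curve so that $se^{-2t}\to1$ as $t\to-\infty$. Then
\[
p_ie^{-t}\to a_i:=n_i/\bar x_j,\qquad
-\xi_ie^{t}\to b_i:=\tfrac12(w+1)n_i\bar x_j,\qquad q_i\to0 .
\]
Let $C=\max_i4\bar x_i/b_i$ and $t_\delta=\log(\delta/C)$. For a large negative $t_0$, let $s_-$ be the limiting value of $s(t_0)$. Start the solution for $\delta>0$ at time $t_0$ from the point of its curve with $s=s_-$. We claim that it extends, as a solution of (\ref{A1}) and (\ref{A3}), to $[t_\delta,t_0]$, with
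\begin{equation}\label{boot}
\tfrac12a_i\le p_ie^{-t}\le2a_i,\qquad
\tfrac12b_i\le-\xi_ie^t\le2b_i,\qquad |q_i|\le1 .
\end{equation}

While (\ref{boot}) holds and $t\ge t_\delta$, we have $\delta\le Ce^t$, $x_i=O(1)$, and $\nu_i=O(e^t)$. The implied constants do not depend on $t_0$ or $\delta$. If $t_0$ is negative enough, we also have $b_i/4\le\phi_ie^t\le4b_i$. Dividing (\ref{A3}) by $\phi_i$ gives
\[
\dot p_i=p_i+O(e^{2t})+O(e^{2t})\,\dot p_j .
\]
This linear system for $\dot p$ is nonsingular, and $\dot p_i=p_i+O(e^{2t})$. Consequently
\[
\frac{d}{dt}(p_ie^{-t})=O(e^t),\qquad
\frac{d}{dt}(\xi_ie^{t})=O(e^t),\qquad \dot q_i=q_i+O(e^t).
\]
The first two quantities change by only $O(e^{t_0})$ in total, and $|q_i|$ cannot reach $1$ in backward time. The claim follows if we fix $t_0$ negative enough and then take $\delta$ small. Equation (\ref{A2}) persists because of (\ref{A3}).

On this interval, $\dot x_i=\delta\phi_i>0$, and $X'=\phi_2/\phi_1$ is bounded above and away from zero. Also $dQ_i/dx_i=\delta\psi_i/\phi_i=O(\delta)$. Since $x_i+\dot x_i=\bar x_i+O(\delta)$,
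\[
\dot\nu_j=p_j(x_i+\dot x_i)+O(e^{2t})=p_j\bar x_i+O(e^{2t}).
\]
For $t_0$ negative enough, $\dot\nu_j>0$ and $|\nu_j|<\sigma$. So (\ref{props}) and $0<u_i<\umax$ hold on the entire arc, which is therefore an extremal arc. At its lower end,
\[
x_i(t_\delta)\le\bar x_i-\tfrac12Cb_i\le-\bar x_i<0 .
\]
Its styles thus extend to volatile styles.

It remains to check that the rectangle spanned by the two ends of the arc is invariant. The rectangle is bounded uniformly in $\delta$. On its lower edges, every control gives $\dot x_i\ge\bar x_i-O(\delta)>0$. On its upper edges, (\ref{top}) gives
\[
\dot x_i\le\delta\bigl[-\xi_i(s_+)+(1+\sigma)\bar x_j+o(1)\bigr]<0 .
\]
By Lemma \ref{weak}, the styles form a strict equilibrium from every point of the arc. It is successful because (\ref{stab}) holds and $x_i^*=\bar x_i+O(\delta)>0$. \qed

\end{document}
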